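\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the convergence of regularized particle filters\\ for stochastic reaction networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized particle filters (RPFs) estimate the hidden state and the unknown parameters of a stochastic reaction network (SRN) together, and they keep their particles diverse by adding a small artificial noise to the parameters.
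Fang, Gupta, and Khammash proved that these filters converge to the exact filter whether the particles are simulated exactly, by tau-leaping, or by a piecewise deterministic approximation.
Their proof rests on parameter sensitivity results and moment bounds for each of the three models.
We give a self-contained proof that needs no sensitivity analysis and no moments of the particles.
First, we drive the three models by the same Poisson measures and read off the continuity properties that we need.
Then, we show that a vanishing artificial noise is harmless for any Feller transition kernel.
The proof covers all bounded continuous test functions, and it removes both the moment condition on the initial state and the consistency hypothesis on tau-leaping.
\end{abstract}

\section{Introduction}

Time-lapse microscopy records a few fluorescent reporters in a living cell and leaves the rest of the cell's reaction system hidden.
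Recovering the hidden species from such data is a nonlinear filtering problem \cite{BC}, which is commonly solved with a particle filter \cite{GSS}.
The underlying model is a stochastic reaction network (SRN).
When some of its reactions are fast, the particles are simulated with a cheaper model, such as tau-leaping \cite{Gillespie} or a piecewise deterministic Markov process (PDMP) \cite{CDMR,KK}.

The rate constants are often unknown as well.
They can be appended to the state, but repeated resampling then leaves only a few distinct parameter values among the particles.
The regularized particle filter (RPF) restores diversity by perturbing the parameters after each resampling step \cite{LW}, at the price of a bias.
Error bounds for filters with such perturbations are known under Lipschitz or mixing conditions \cite{CM,DM,LO}, and the recent perturbation theory of \cite{DG} works under a local minorization condition.
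Conditions of this kind are restrictive for SRNs with nonlinear propensities and unbounded state spaces.

Fang, Gupta, and Khammash \cite[Theorem 3.8]{FGK} nevertheless proved that the RPF converges for a large class of SRNs and for all three simulation methods.
Theirs is the only proof of this theorem that we know.
It bounds the bias by differentiating the transition kernel in the parameter.
This takes a sensitivity formula for the exact model \cite{GRK}, an analogous formula for tau-leaping, and a theorem on the convergence of sensitivities in the PDMP limit \cite{GK19}.
The resulting bounds grow polynomially in the state, so the proof also needs higher moments of the three models \cite{GK13,Rathinam} and of the particles.
Finally, it imports the convergence of the PDMP approximation from \cite{KK} and assumes that of tau-leaping.

In this paper, we prove the theorem without any of these ingredients, by means of two observations.
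The first is that the bias can be bounded by a \emph{modulus of continuity} in the parameter instead of a derivative.
This modulus is itself a bounded continuous function, so the induction hypothesis on the particles already controls it, and the kernel only needs to be Feller.
The second is that the model reduction limits can be taken with the number of particles held fixed.
Under a suitable coupling, the tau-leaping filter with a fine enough grid is \emph{identical} to the filter that simulates exactly.
The PDMP limit follows from the same Gronwall estimate that gives the Feller property.

The tools are known, and our contribution is to show that they suffice.
The induction for particle filters with Feller kernels is classical \cite{Crisan,CD}, and our treatment of the artificial noise is a version of Slutsky's argument.
Coupling reaction networks through common Poisson noise is standard \cite{AGK,AY}, as is the Lyapunov argument for nonexplosion \cite{MT}.
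Our Gronwall estimate is closest to that of Huguet \cite[Section 3]{Huguet}, who treats two-scale networks with fixed parameters; we let the parameter and the scaling factor vary together.
Passing through the exact filter of the reduced model follows \cite{FGKhybrid}, where there is no artificial noise.

Section~\ref{sec:prelim} sets up the models and the filtering problem.
Section~\ref{sec:rpf} defines the filters and states the theorem, and Section~\ref{sec:conclusion} concludes.
The complete proof is in Appendix~\ref{app}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We write $|\cdot|$ for the $\ell^1$ norm and $\bar 1$ for the all-one vector, so that $|x|=\bar 1^\top x$ on $\R^n_{\ge0}$.
The space of bounded continuous functions on $S$ is $C_b(S)$, with supremum norm $\|\cdot\|_\infty$, and $\mu(f)=\int f\,\dd\mu$.
A transition kernel $K$ on $S$ is \emph{Feller} if $Kf\in C_b(S)$ for all $f\in C_b(S)$.

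\subsection{Stochastic reaction networks}
Consider $n$ species and $r$ reactions with stoichiometric vectors $\zeta_1,\dots,\zeta_r\in\mathbb Z^n$.
We use the scaling of \cite{KK,FGK}.
Given a scaling factor $N$, species $l$ has abundance of order $N^{\alpha_l}$ with $\alpha_l\ge0$, and reaction $j$ has rate of order $N^{\rho_j}$.
The system is observed on its fastest timescale%
\footnote{In \cite{FGK} the inner maximum is printed over the reactions that have species $l$ as a reactant. We use the intended definition, which is that of \cite{KK,FGKhybrid,GK19} and of the examples in \cite{FGK}.}
$\gamma_1=\min_l\big(\alpha_l-\max\{\rho_j:\zeta_{lj}\ne0\}\big)$, which we omit from superscripts.
With $c_j=\gamma_1+\rho_j$, we have
\begin{equation}\label{eq:scale}
c_j\le\alpha_l\quad\text{whenever }\zeta_{lj}\neq0 .
\end{equation}
Put $\Lambda^N=\operatorname{diag}(N^{-\alpha_1},\dots,N^{-\alpha_n})$.
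The normalized state takes values in the lattice $E^N=\Lambda^N\mathbb Z^n_{\ge0}$ and solves
\begin{equation}\label{eq:full}
X^N(t)=X^N(0)+\sum_{j=1}^r\Lambda^N\zeta_j\,R_j\Big(N^{c_j}\int_0^t\lambda^N_j(\mathcal K,X^N(s))\,\dd s\Big).
\end{equation}
Here the $\lambda_j^N\ge0$ are the normalized propensities, and $\mathcal K$ is a random parameter vector whose law has support $\Theta$.
The $R_j$ are unit rate Poisson processes, independent of each other and of $(\mathcal K,X^N(0))$.
We set $S^N=\Theta\times E^N$.

\subsection{Filtering problems for SRNs}
Let $0=t_0<t_1<t_2<\cdots$.
For $i\ge1$ we observe $Y^N_i=h(X^N(t_i))+W_i$, where $h$ is a bounded Lipschitz function with values in $\R^m$.
The $W_i$ are standard Gaussian vectors, independent of each other and of the network.
The likelihood of a value $w\in\R^m$ is thus $\ell_w(x)=(2\pi)^{-m/2}\exp(-\|w-h(x)\|_2^2/2)$.
The exact filter is
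\[
\pi^N_i(f)=\E\big[f(\mathcal K,X^N(t_i))\,\big|\,Y^N_1,\dots,Y^N_i\big].
\]
For deterministic data $y=(y_1,y_2,\dots)$, define
\begin{equation}\label{eq:bayes}
\nu^N_i(f\,|\,y)=\E\Big[f(\mathcal K,X^N(t_i))\prod_{l=1}^i\ell_{y_l}(X^N(t_l))\Big],
\qquad
\pi^N_i(f\,|\,y)=\frac{\nu^N_i(f\,|\,y)}{\nu^N_i(1\,|\,y)} .
\end{equation}
By Bayes' rule, $\nu_i^N(1\,|\,y)$ is the density of $(Y^N_1,\dots,Y^N_i)$, and $\pi^N_i(f)=\pi^N_i(f\,|\,Y^N)$.
Let $K^N_i$ be the transition kernel of $(\mathcal K,X^N)$ from $t_{i-1}$ to $t_i$.
The Markov property gives
\begin{equation}\label{eq:recursion}
\pi^N_i(f\,|\,y)=\frac{\pi^N_{i-1}\big(K^N_i(\ell_{y_i}f)\,\big|\,y\big)}{\pi^N_{i-1}\big(K^N_i\ell_{y_i}\,\big|\,y\big)} .
\end{equation}

\subsection{Model reduction for SRNs}

\subsubsection{Tau-leaping}
Let $0=\tau_0<\tau_1<\cdots$ be a deterministic grid with mesh $|\tau|$ that contains the observation times.
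The tau-leaping process $X^N_\tau$ solves \eqref{eq:full} with the propensities evaluated at $X^N_\tau(\tau_l)$ throughout each leap $(\tau_l,\tau_{l+1}]$.
The following assumption serves only to make this process well defined.

\begin{assumption}\label{as:tau}
The tau-leaping process stays in $\R^n_{\ge0}$.
\end{assumption}

\subsubsection{Piecewise deterministic Markov processes}
Let $\lambda_j^\infty=\lim_{N\to\infty}\lambda_j^N$, and let $D^c$ be the projection onto the coordinates $l$ with $\alpha_l=c$.
The PDMP approximation is
\begin{equation}\label{eq:pdmp}
\begin{split}
X^\infty(t)=X^\infty(0)&+\sum_{j:\,c_j>0}D^{c_j}\zeta_j\int_0^t\lambda_j^\infty(\mathcal K,X^\infty(s))\,\dd s\\
&+\sum_{j:\,c_j=0}D^0\zeta_j\,R_j\Big(\int_0^t\lambda_j^\infty(\mathcal K,X^\infty(s))\,\dd s\Big),
\end{split}
\end{equation}
with the following initial condition.

\begin{assumption}\label{as:init}
The limit $X^\infty(0)=\lim_{N\to\infty}X^N(0)$ exists almost surely.
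\end{assumption}

The state space of the PDMP is $E^\infty=\{x\in\R^n_{\ge0}:x_l\in\mathbb Z\text{ if }\alpha_l=0\}$, which contains every $E^N$.
We regard the PDMP as the model with $N=\infty$, and we use $S^N$, $K_i^N$, \eqref{eq:bayes}, and \eqref{eq:recursion} for this value of $N$ too.

\section{Regularized particle filters for SRNs}\label{sec:rpf}

\subsection{Constructing RPFs on different scales}

\begin{algorithm}[Regularized particle filter]\label{alg}
The inputs are the data $y$ and a dynamical model with its initial law.
Draw $M$ independent particles $(\kappa_p,x_p)$ from that law.
For $i=1,2,\dots$, perform the following steps, always with fresh randomness.
\begin{enumerate}
\item \emph{Sampling.} Move the particles independently from $t_{i-1}$ to $t_i$ according to the model.
\item \emph{Output.} Return $\bar\pi_{M,i}(f)=\sum_pw_pf(\kappa_p,x_p)$, where $w_p\propto\ell_{y_i}(x_p)$ and $\sum_pw_p=1$.
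\item \emph{Residual resampling.} Keep $\lfloor Mw_p\rfloor$ copies of particle $p$. Fill the remaining places by independent draws with probabilities proportional to $Mw_p-\lfloor Mw_p\rfloor$.
\item \emph{Artificial evolution.} Replace each $\kappa_p$ by a draw from a kernel $\eta_M(\cdot\,|\,\kappa_p)$.
\end{enumerate}
\end{algorithm}

\begin{definition}[The three filters of \cite{FGK}]
For $N\le\infty$, let $\bar\pi^N_{M,i}(f\,|\,y)$ be the output of Algorithm~\ref{alg} for the model $X^N$ and the data $y$.
For finite $N$, we consider
\begin{itemize}
\item the exact simulation filter $\bar\pi^N_{M,i}(f)=\bar\pi^N_{M,i}(f\,|\,Y^N)$;
\item the tau-leaping filter $\bar\pi^{N,\tau}_{M,i}(f)$, which is the output for the model $X^N_\tau$ and the data $Y^N$;
\item the hybrid filter $\bar\pi^{N,H}_{M,i}(f)=\bar\pi^\infty_{M,i}(f\,|\,Y^N)$.
\end{itemize}
\end{definition}

\begin{assumption}\label{as:noise}
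The set $\Theta$ is compact and convex.
The kernel $\eta_M(\cdot\,|\,\kappa)$ is the law of $\kappa+G/\sqrt M$ conditioned to lie in $\Theta$.
Here $G\sim\mathcal N(0,C_\eta^2\mathcal V)$, where $C_\eta>0$ is a constant and $\mathcal V$ is the covariance matrix of $\mathcal K$.
\end{assumption}

\subsection{Convergence of RPFs}
We need the following conditions on the propensities.

\begin{assumption}\label{as:full}
There are constants $C_R$ (for $R>0$) and $C_\lambda$ such that the following hold for all finite $N$, all $j$, all $\kappa,\kappa'\in\Theta$, and all $x\in\R^n_{\ge0}$.
\begin{itemize}
\item[(a)] If $|x|\le R$, then $\lambda_j^N(\kappa,x)\le C_R$ and $|\lambda_j^N(\kappa,x)-\lambda_j^N(\kappa',x)|\le C_R|\kappa-\kappa'|$.
\item[(b)] If $x\in E^N$ and $\lambda_j^N(\kappa,x)>0$, then $x+\Lambda^N\zeta_j\in\R^n_{\ge0}$.
\item[(c)] If $\bar1^\top\Lambda^N\zeta_j>0$, then $\lambda_j^N(\kappa,x)\le C_\lambda(1+|x|)$.
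\end{itemize}
\end{assumption}

\begin{assumption}\label{as:pdmp}
For each $j$ and $\kappa\in\Theta$, the functions $\lambda_j^N(\kappa,\cdot)$ converge uniformly on compact sets to a locally Lipschitz function $\lambda_j^\infty(\kappa,\cdot)$.
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:noise} and~\ref{as:full} hold, let $\phi\in C_b(\Theta\times\R^n_{\ge0})$, and let $i\ge1$.
\begin{itemize}
\item[(i)] For every finite $N$,
\[
\lim_{M\to\infty}\E\big|\bar\pi^N_{M,i}(\phi)-\pi^N_i(\phi)\big|^2=0 .
\]
\item[(ii)] If Assumption~\ref{as:tau} holds, then for every finite $N$,
\[
\lim_{M\to\infty}\lim_{|\tau|\to0}\E\big|\bar\pi^{N,\tau}_{M,i}(\phi)-\pi^N_i(\phi)\big|^2=0 .
\]
\item[(iii)] If Assumptions~\ref{as:init} and~\ref{as:pdmp} hold, then
\[
\lim_{M\to\infty}\lim_{N\to\infty}\E\big|\bar\pi^{N,H}_{M,i}(\phi)-\pi^N_i(\phi)\big|^2=0 .
\]
\end{itemize}
The inner limits in (ii) and (iii) exist for every $M$.
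\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}
Theorem~\ref{thm} contains \cite[Theorem 3.8]{FGK}.
Assumptions~\ref{as:tau}, \ref{as:init}, \ref{as:noise}, and~\ref{as:full}(b),(c) are among the hypotheses there.
Assumption~\ref{as:full}(a) follows, by the mean value theorem, from the polynomial bounds on $\lambda_j^N$ and $\partial_\kappa\lambda_j^N$ in \cite[Assumption 3.6]{FGK}.
In \cite[Assumption 3.7]{FGK}, the propensities converge on compact sets together with their derivatives.
As usual, we understand these derivatives to be continuous, which is what makes \eqref{eq:pdmp} uniquely solvable, and Assumption~\ref{as:pdmp} follows.

We do not use the remaining hypotheses of \cite{FGK}.
These include the differentiability of $\phi$, the second derivatives of the propensities, the moments of $X^N(0)$, the strict positivity condition on $X^\infty(0)$, and the consistency of tau-leaping.
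\end{remark}

\begin{remark}
For fixed finite $N$, the proof uses Assumption~\ref{as:full}(a) only for continuity in $\kappa$, and Assumption~\ref{as:full}(c) only to exclude explosion.
Hence (i) holds for every SRN that is nonexplosive from each point of $S^N$ and whose propensities are continuous in $\kappa$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence of RPFs for SRNs follows from the continuity of the dynamics in the parameter, the initial state, and the scaling factor.
This continuity can be checked directly once all the models share their Poisson noise.
The argument is qualitative, as is the theorem.
The sensitivity analysis of \cite{FGK} gives in addition a bound of order $M^{-1/2}$ on the error of one artificial evolution step, which we do not recover.

\appendix

\section{The proof of Theorem~\ref{thm}}\label{app}

The proof has two parts.
In Section~\ref{app:coupling}, we show that the kernels $K_i^N$ are Feller and that both reduced models are consistent.
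In Section~\ref{app:induction}, we show by induction that an RPF converges to the exact filter of the model that it simulates, and we deduce (i)--(iii).
Assumptions~\ref{as:noise} and~\ref{as:full} are in force throughout.
We add Assumption~\ref{as:tau} whenever tau-leaping appears, and Assumptions~\ref{as:init} and~\ref{as:pdmp} whenever $N=\infty$.

\subsection{A common construction of the models and the continuity of transition kernels}\label{app:coupling}

For finite $N$, put
\[
\eps_j^N=N^{-\max(c_j,0)},\qquad \xi_j^N=\Lambda^N\zeta_j/\eps_j^N,\qquad a_j^N=N^{\min(c_j,0)}\lambda_j^N ,
\]
so that reaction $j$ makes the jump $\eps_j^N\xi_j^N$ at rate $a_j^N/\eps_j^N$.
By \eqref{eq:scale}, these three quantities have limits as $N\to\infty$, namely
\[
(\eps_j^\infty,\xi_j^\infty,a_j^\infty)=
\begin{cases}
(0,\;D^{c_j}\zeta_j,\;\lambda_j^\infty)&\text{if }c_j>0,\\
(1,\;D^0\zeta_j,\;\lambda_j^\infty)&\text{if }c_j=0,\\
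(1,\;D^0\zeta_j,\;0)&\text{if }c_j<0.
\end{cases}
\]
Let $P_1,\dots,P_r$ be independent Poisson random measures on $(0,\infty)^2$ with Lebesgue intensity.
For $N\le\infty$ and $z=(\kappa,x)\in S^N$, let $X=X^N_z$ solve
\begin{equation}\label{eq:common}
X(t)=x+\sum_{j=1}^r\xi_j^NJ_j(t),
\end{equation}
where
\[
J_j(t)=
\begin{cases}
\eps_j^N\,P_j\big\{(s,u):s\le t,\ u\le a_j^N(\kappa,X(s-))/\eps_j^N\big\}&\text{if }\eps_j^N>0,\\[3pt]
\int_0^ta_j^N(\kappa,X(s))\,\dd s&\text{if }\eps_j^N=0.
\end{cases}
\]
This process has the jumps, rates, and drift of \eqref{eq:full} if $N<\infty$, and those of \eqref{eq:pdmp} if $N=\infty$.
It is therefore a realization of that model started from $z$.
For finite $N$, replacing $X(s-)$ by $X(\tau_l)$ on each leap $(\tau_l,\tau_{l+1}]$ realizes the tau-leaping process, which we denote by $X^N_{\tau,z}$.

We use the mean and variance formulas for Poisson integrals \cite[Section II.3]{IW}.
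Let $0\le b\le b'$ be bounded predictable processes, and let $Q$ count the atoms $(s,u)$ of $P_j$ with $s\le t$ and $b(s)<u\le b'(s)$.
Then
\begin{equation}\label{eq:poisson}
\E Q=\E I\quad\text{and}\quad\E(Q-I)^2=\E I,\qquad\text{where } I=\int_0^t(b'(s)-b(s))\,\dd s .
\end{equation}
We first check that the models are well defined.

\begin{proposition}[Nonexplosion]\label{prop:nonexplosion}
For $N\le\infty$ and $z\in S^N$, equation \eqref{eq:common} has a unique solution in $E^N$, and it is almost surely bounded on bounded time intervals.
\end{proposition}

\begin{proof}
For finite $N$, the jumps preserve $E^N$ by Assumption~\ref{as:full}(b).
For the PDMP, suppose that $x\in E^\infty$ and $\lambda_j^\infty(\kappa,x)>0$, and round $x$ down to a point $x^N\in E^N$.
For large $N$ we have $\lambda_j^N(\kappa,x^N)>0$, so $x+\Lambda^N\zeta_j\ge x^N+\Lambda^N\zeta_j\ge0$.
It follows that $x+D^0\zeta_j\ge0$, and that $\zeta_{lj}\ge0$ whenever $x_l=0$.
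Thus the jumps preserve $E^\infty$, and the locally Lipschitz drift never points out of it.
In both cases the rates are locally bounded, so the solution is determined jump by jump up to $\sigma_R=\inf\{t:|X(t)|\ge R\}$, for every $R$.

If $\bar1^\top\xi_j^N>0$, then $a_j^N$ grows at most linearly by Assumption~\ref{as:full}(c).
This includes $N=\infty$, because $\bar1^\top\xi_j^\infty>0$ implies the same inequality for all large finite $N$.
Now multiply \eqref{eq:common} by $\bar1^\top$, discard the other reactions, and take expectations using \eqref{eq:poisson}.
The bounded function $v(t)=\E|X(t\wedge\sigma_R)|$ then satisfies $v(t)\le v(0)+C\int_0^t(1+v(s))\,\dd s$, with $C$ independent of $R$.
Gronwall's inequality gives $R\,\PP(\sigma_R\le t)\le v(t)\le(1+v(0))e^{Ct}$, and we let $R\to\infty$.
\end{proof}

The next estimate gives both the Feller property and the PDMP limit.

\begin{proposition}[Continuity]\label{prop:continuity}
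Suppose that either $N_k=N\le\infty$ for all $k$, or $N_k\to N=\infty$.
If $z_k\in S^{N_k}$ and $z_k\to z\in S^N$, then $X^{N_k}_{z_k}(T)\to X^N_z(T)$ in probability for every $T$.
In particular, the kernels $K_i^N$ on $S^N$ are Feller for every $N\le\infty$.
\end{proposition}

\begin{proof}
We give a superscript $k$ to the objects that belong to $(N_k,z_k)$, and none to those that belong to $(N,z)$.
For example, $a_j^k=a_j^{N_k}(\kappa_k,\cdot)$ and $a_j=a_j^N(\kappa,\cdot)$.
Fix $R$.
By Assumption~\ref{as:full}(a), together with Assumption~\ref{as:pdmp} if $N=\infty$, the functions $a_j^k$ are uniformly bounded on $\{|x|\le R\}$ and converge to $a_j$ uniformly there.
Moreover, $a_j$ is Lipschitz on $E^N\cap\{|x|\le R\}$; this is automatic for finite $N$, since the set is then finite.
Both processes take values in $E^N$.

Let $\sigma$ be the first time at which $|X^k|\ge R$ or $|X|\ge R$, and put $d_k(t)=\E|X^k(t\wedge\sigma)-X(t\wedge\sigma)|$.
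Below, $C$ does not depend on $k$, and $o(1)$ tends to zero as $k\to\infty$, uniformly in $t\le T$.
We claim that
\begin{equation}\label{eq:counts}
\begin{split}
\E\big|J_j^k(t\wedge\sigma)-J_j(t\wedge\sigma)\big|
&\le\E\int_0^{t\wedge\sigma}\big|a_j^k(X^k(s))-a_j(X(s))\big|\,\dd s+o(1)\\
&\le C\int_0^td_k(s)\,\dd s+o(1).
\end{split}
\end{equation}
The second inequality follows from the previous paragraph.
For the first, there are two cases.
If $\eps_j>0$, then $\eps_j^k=\eps_j$.
Only the atoms that lie between the two firing rates contribute to the difference, and the mean formula in \eqref{eq:poisson} applies.
If $\eps_j=0$, then $\eps_j^k\to0$.
By the variance formula, $J_j^k(t\wedge\sigma)$ differs from $\int_0^{t\wedge\sigma}a_j^k(X^k(s))\,\dd s$ by a term of mean square at most $C\eps_j^k$, while $J_j$ equals its own integral.
This proves \eqref{eq:counts}.

Since $z_k\to z$, $\xi_j^k\to\xi_j$, and $\E J_j(T\wedge\sigma)\le C$, equations \eqref{eq:common} and \eqref{eq:counts} give $d_k(t)\le C\int_0^td_k(s)\,\dd s+o(1)$.
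Hence $d_k(T)\to0$ by Gronwall's inequality.
If $|X|\le R-1$ on $[0,T]$, then either $\sigma>T$, or the two paths are at distance at least $1$ at time $\sigma$.
So for $0<\delta<1$,
\[
\PP\big(|X^k(T)-X(T)|>\delta\big)\le\frac{d_k(T)}{\delta}+\PP\Big(\sup_{t\le T}|X(t)|>R-1\Big).
\]
Let $k\to\infty$ and then $R\to\infty$, using Proposition~\ref{prop:nonexplosion}.
\end{proof}

Tau-leaping requires no estimate.

\begin{proposition}[Fine tau-leaping is exact]\label{prop:tau}
Fix a finite $N$, a point $z\in S^N$, and $T>0$.
Almost surely there is a $\delta>0$ such that $X^N_{\tau,z}=X^N_z$ on $[0,T]$ for every grid with $|\tau|<\delta$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:nonexplosion}, the exact path visits finitely many states during $[0,T]$.
Let $B$ bound all the firing rates at these states.
Almost surely, the atoms of $P_1,\dots,P_r$ in $(0,T]\times(0,B]$ are finite in number and occur at distinct times.
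Choose $\delta>0$ smaller than all the gaps between these times, so that each leap contains at most one such atom.

Suppose that the two paths agree at the start of a leap.
During this leap, up to time $T$, both use rates at most $B$, so they can jump only at that one atom.
Both compare it with the rate at their common state, so both accept it or both reject it.
The claim follows by induction over the leaps.
\end{proof}

\subsection{Proving the theorem by induction over the observation times}\label{app:induction}

We first check that the artificial noise vanishes in spite of the conditioning on $\Theta$.
The range of $\mathcal V$ is the linear span $L$ of the compact set $\Theta-\Theta$, so $G$ has a density on $L$ that is bounded away from zero on $\Theta-\Theta$.
For $\kappa\in\Theta$, the convex set $\Theta-\kappa$ has positive volume in $L$, and this volume does not depend on $\kappa$.
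Hence $\PP(\kappa+G\in\Theta)\ge c>0$ for all $\kappa\in\Theta$ (with $c=1$ if $L=\{0\}$).
By convexity, $\kappa+G\in\Theta$ implies $\kappa+G/\sqrt M\in\Theta$.
Therefore, for every $\delta>0$,
\begin{equation}\label{eq:noise}
q_M(\delta):=\sup_{\kappa\in\Theta}\eta_M\big(\{\kappa':|\kappa'-\kappa|>\delta\}\,\big|\,\kappa\big)
\le\frac{\PP(|G|>\delta\sqrt M)}{c}\xrightarrow[M\to\infty]{}0 .
\end{equation}

\begin{proposition}[Convergence for fixed data]\label{prop:rpf}
For every $N\le\infty$, every $y$, every $i\ge1$, and every $f\in C_b(S^N)$, we have $\bar\pi^N_{M,i}(f\,|\,y)\to\pi^N_i(f\,|\,y)$ in probability as $M\to\infty$.
\end{proposition}

\begin{proof}
We drop $N$ and $y$ from the notation.
For random probability measures $\mu_M$, we write $\mu_M\to\mu$ if $\mu_M(f)\to\mu(f)$ in probability for all $f\in C_b(S)$.
Let $\check\pi_{M,i}$, $\hat\pi_{M,i}$, and $\tilde\pi_{M,i}$ be the unweighted empirical measures of the particles after sampling, resampling, and artificial evolution, respectively.
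The initial empirical measure satisfies $\tilde\pi_{M,0}\to\pi_0$ by the law of large numbers.
We assume that $\tilde\pi_{M,i-1}\to\pi_{i-1}$ and follow the four steps of Algorithm~\ref{alg}.

\emph{Sampling.}
Given the past, $\check\pi_{M,i}(f)$ is an average of $M$ independent terms.
It has mean $\tilde\pi_{M,i-1}(K_if)$ and variance at most $\|f\|_\infty^2/M$.
Since $K_if\in C_b(S)$ by Proposition~\ref{prop:continuity}, we get $\check\pi_{M,i}(f)\to\pi_{i-1}(K_if)$ in probability.

\emph{Output.}
We have $\bar\pi_{M,i}(f)=\check\pi_{M,i}(\ell_{y_i}f)/\check\pi_{M,i}(\ell_{y_i})$, and $\ell_{y_i}$ is bounded, continuous, and positive.
So $\bar\pi_{M,i}\to\pi_i$ by \eqref{eq:recursion}.

\emph{Resampling.}
Given the past, $\hat\pi_{M,i}(f)$ is again an average of $M$ independent terms, some of them constant.
Particle $p$ has $Mw_p$ copies on average, so the mean is $\bar\pi_{M,i}(f)$, and the variance is at most $\|f\|_\infty^2/M$.
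Hence $\hat\pi_{M,i}\to\pi_i$.

\emph{Artificial evolution.}
For $f\in C_b(S)$ and $\delta>0$, put
\[
\omega_\delta(x)=\max\big\{|f(\kappa,x)-f(\kappa',x)|:\ \kappa,\kappa'\in\Theta,\ |\kappa-\kappa'|\le\delta\big\}.
\]
Because $\Theta$ is compact, $\omega_\delta$ belongs to $C_b(S)$ and decreases to zero pointwise as $\delta\downarrow0$.
Distinguishing whether or not a parameter moves by more than $\delta$, we find
\[
\E\big|\tilde\pi_{M,i}(f)-\hat\pi_{M,i}(f)\big|\le\E\,\hat\pi_{M,i}(\omega_\delta)+2\|f\|_\infty\,q_M(\delta).
\]
By the previous step and \eqref{eq:noise}, the right-hand side tends to $\pi_i(\omega_\delta)$ as $M\to\infty$.
This limit tends to zero as $\delta\downarrow0$, by dominated convergence.
Hence $\tilde\pi_{M,i}\to\pi_i$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The randomness of the algorithm is independent of the data.
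So when the particles follow model $N'$ and the data come from model $N$, the mean square error is
\begin{equation}\label{eq:error}
e_M(N',N)=\int_{(\R^m)^i}\E\big|\bar\pi^{N'}_{M,i}(\phi\,|\,y)-\pi^N_i(\phi\,|\,y)\big|^2\;\nu^N_i(1\,|\,y)\,\dd y .
\end{equation}
The squared difference is at most $4\|\phi\|_\infty^2$.

\emph{Exact simulation.}
Proposition~\ref{prop:rpf} and dominated convergence give
\begin{equation}\label{eq:diagonal}
\lim_{M\to\infty}e_M(N,N)=0\qquad\text{for every }N\le\infty .
\end{equation}
For finite $N$, this is (i).

\emph{Tau-leaping.}
Fix $M$, and run the exact simulation filter and the tau-leaping filter on the same data.
Use the same initial particles and the same random numbers for resampling and artificial evolution.
Give each of the $Mi$ particle moves its own independent copy of $(P_1,\dots,P_r)$, shared by the two filters.
Apply Proposition~\ref{prop:tau} to each move of the exact simulation filter, conditionally on its starting point.
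This gives $Mi$ positive thresholds, none of which depends on the grid.
Once $|\tau|$ is below all of them, the two filters agree step by step, so $\bar\pi^{N,\tau}_{M,i}=\bar\pi^N_{M,i}$.
By dominated convergence, the inner limit in (ii) exists and equals $e_M(N,N)$.
Now (ii) follows from \eqref{eq:diagonal}.

\emph{PDMP.}
The error in (iii) is $e_M(\infty,N)$.
Fix $M$ and let $N\to\infty$.
In \eqref{eq:bayes}, condition on the initial values, which converge almost surely by Assumption~\ref{as:init}, and apply Proposition~\ref{prop:continuity} at the times $t_1,\dots,t_i$.
By bounded convergence, $\nu_i^N(f\,|\,y)\to\nu_i^\infty(f\,|\,y)$ for $f\in\{1,\phi\}$ and every $y$.
Since $\nu_i^\infty(1\,|\,y)>0$, we also have $\pi_i^N(\phi\,|\,y)\to\pi_i^\infty(\phi\,|\,y)$.
The variable $\bar\pi^\infty_{M,i}(\phi\,|\,y)$ does not depend on $N$.
Thus the integrand of $e_M(\infty,N)$ in \eqref{eq:error} converges pointwise to that of $e_M(\infty,\infty)$.
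It is dominated by $4\|\phi\|_\infty^2\prod_{l=1}^i\sup_x\ell_{y_l}(x)$, which is integrable because $h$ is bounded.
So the inner limit in (iii) exists and equals $e_M(\infty,\infty)$, and (iii) follows from \eqref{eq:diagonal}.
\end{proof}

\end{document}
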